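# Size-independent synchronisation rates in weakly coupled rings of Heaviside neural mass models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large networks of symmetrically coupled oscillators usually return to synchrony slowly, because long-wavelength phase perturbations can only diffuse. In a ring of $N$ Wilson–Cowan nodes with a smooth or continuous piecewise linear firing rate, the slowest linear mode decays at a rate that is at most of order $N^{-2}$. We show that a Heaviside firing rate removes this limitation. We consider any Heaviside node with a linearly stable periodic orbit that crosses its switching manifolds transversally. Nodes interact through weak symmetric excitation, inhibition is local, and initial data lie in a neighbourhood of synchrony whose size does not depend on $N$. On a nearest-neighbour ring we prove that the distance from synchrony is at most $\mathrm e^{CN-\gamma t}$ times its initial value, with $C$ and $\gamma>0$ independent of $N$. On connected graphs obeying a growth bound, including lattices of any fixed dimension, we prove that the worst-case time needed to halve a perturbation is of the order of the diameter. The proofs treat the full nonlinear network and rest on a comparison principle that holds for every order in which nodes may switch.

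## 1 Introduction

Networks of Wilson–Cowan populations [1] are a standard description of large scale brain rhythms, and they become far more tractable when the sigmoidal firing rate is replaced by a ramp or a step. Harris and Ermentrout [2] studied a single node with a Heaviside step. Coombes, Lai, Şayli and Thul [3] treated both choices at the network level. For the continuous piecewise linear (PWL) ramp they reduced the stability of synchrony to planar Floquet problems, in the manner of the master stability function [4]. For the step they found that the propagator of a perturbation depends on the order in which nodes cross threshold, so that its eigenvalues do not determine stability. In rings of five nodes, however, these eigenvalues clustered around those of a steep ramp. This might suggest that order dependence is a modest correction to the PWL theory. Here we test that suggestion on a quantity that matters in large networks, and ask: *how quickly does a Heaviside network synchronise?*

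General tools for nonsmooth networks, reviewed in [5], do not answer this question. The master stability function has been extended to linearly coupled Filippov nodes [6], but here the interaction itself is discontinuous. Flows through simultaneous switches are known to have a piecewise linear first variation [7], though this gives no control of the dependence on network size. Order-dependent stochastic matrices were used by Timme, Wolf and Geisel [8] to establish stability in pulse-coupled networks, and we borrow that idea. Campbell and Wang [9] proved synchrony for chains of diffusively coupled Wilson–Cowan oscillators in a PWL approximation.

The closest earlier work concerns relaxation oscillators. Somers and Kopell [10] and Terman and Wang [11] explained their rapid synchronisation using a singular separation of time scales. Campbell, Wang and Jayaprakash [12] found numerically that chains of length $N$ synchronise in a time of order $N$ with Heaviside coupling, and of order $N^2$ with sigmoidal coupling. For recent results on the diffusive regime see [13]. Size-independent rates are also known in linear consensus, when a preferred direction is built into the weights [14]. To our knowledge, neither a linear synchronisation time nor a size-independent rate has been proved for Heaviside neural mass networks.

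We prove both, with symmetric weights and no separation of time scales within a node. Our results concern perturbations of a stable, transversally crossing orbit, under weak excitatory coupling with local inhibition. The mechanism is that an early neighbour advances a node more strongly than an equally late neighbour delays it. Early phases therefore invade late ones at a finite speed. The continuum analogue is the equation $\theta_t=\theta_{xx}-|\theta_x|$, in which the gradient term is known to produce exponential decay [15].

In §2 we calculate the response of one node to a mistimed switch. In §3 we define the network and record the diffusive bound for continuous firing rates. In §4 we derive a comparison principle for the Heaviside network, and show that on graphs of bounded growth the synchronisation time is of the order of the diameter (Theorem 1). In §5 we show that the decay rate on a nearest-neighbour ring is bounded below independently of its size (Theorem 2). We discuss the scope of these results in §6.

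## 2 The Heaviside node and its response to a mistimed switch

A single node obeys

$$
\dot u=-u+F(U),\qquad \tau\dot v=-v+F(V),\tag{2.1}
$$

where $U=I_u+w^{uu}u-w^{vu}v$ and $V=I_v+w^{uv}u-w^{vv}v$. We take $\tau,w^{uu},w^{vu},w^{uv}>0$ and $w^{vv}\ge0$. Except in §3, $F$ is the Heaviside function $H$ and we make the following assumption.

**Assumption A.** The node has a periodic orbit on which the signs of $(U,V)$ run through $(+,-)$, $(+,+)$, $(-,+)$, $(-,-)$. At each of the four crossings the normal velocity is nonzero and has the same sign on both sides. The nontrivial Floquet multiplier is less than one.

This is the type of stable orbit constructed in [2, 3]. It necessarily lies in $(0,1)^2$.

We call a crossing of $U=0$ an *event*, and number events by $n$. There are two in each period, so constants with a subscript $n$ have period two in $n$. The substitution $(u,v)\mapsto(1-u,1-v)$ gives a model of the same form and exchanges upward and downward events. We therefore write formulas only for an upward event, which the orbit reaches at time $0$ and position $(u_*,v_*)$.

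An incoming trajectory near the orbit has the form

$$
u^0(t)=(u_*-w^{vu}\rho)\,\mathrm e^{-(t-\theta)},\qquad v^0(t)=(v_*-w^{uu}\rho)\,\mathrm e^{-(t-\theta)/\tau}.\tag{2.2}
$$

Here $\theta$ is its delay in reaching $U=0$, and $\rho$ is its displacement along that line. Write $U^0(t-\theta,\rho)$ for the value of $U$ along (2.2). Then $U^0(0,\rho)=0$, and $\partial_tU^0>0$ near the origin.

An isolated node switches on its excitatory drive at time $\theta$. Suppose that the drive is instead switched on at a nearby time $s$, so that afterwards $u=u^0+1-\mathrm e^{-(t-s)}$. By transversality, the coordinates $(\theta',\rho')$ at the next event are smooth functions of $(\theta,\rho,s)$. By time-translation invariance they have the form

$$
\theta'=\theta+b_n\rho+g_n(s-\theta)+O_2,\qquad \rho'=m_n\rho+\tilde g_n(s-\theta)+O_2,\tag{2.3}
$$

where $O_2$ denotes smooth functions of $(\rho,s-\theta)$ that vanish to second order. The product $m_0m_1<1$ is the Floquet multiplier.

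All four coefficients in (2.3) are positive. To see this, note that increasing $\rho$ or $s$ gives a perturbation with $\delta u<0$ and $\delta v\le0$ just after the event. The velocity there is $(1-u_*,-v_*/\tau)$. The perturbation is therefore a positive time delay plus a remainder with $\delta u=0$ and $\delta v<0$.

The remainder keeps $\delta u=0$ while $U>0$. It also keeps $\delta v<0$, because crossing $V=0$ multiplies $\delta v$ by the positive ratio $\dot V^+/\dot V^-$. It thus raises $U$ and postpones the next, downward, crossing. Since $u$ is increasing, that crossing occurs at a larger value of $u$, which means $\rho'>0$. Hence both $\theta'$ and $\rho'$ increase.

This positivity lets us choose coordinates in which the node performs an average. Let $K_n$ be the positive two-periodic solution of $K_n=1+b_n+m_nK_{n+1}$, which exists because $m_0m_1<1$. For small $\eta>0$ put

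$$
x^1=\theta-\eta\rho,\qquad x^2=\theta+K_n\rho .\tag{2.4}
$$

A form $\theta+c\rho$ is a convex combination of $x^1$ and $x^2$ with positive weights exactly when $-\eta<c<K_n$. This holds for $\theta$ itself. For small $\eta$ it also holds for the linearisations, at $s=\theta$, of the new values of $x^1$ and $x^2$, which are

$$
\theta+(b_n-\eta m_n)\rho\qquad\text{and}\qquad\theta+(K_n-1)\rho .\tag{2.5}
$$

The derivatives of these new values with respect to $s$ are $g_n-\eta\tilde g_n$ and $g_n+K_{n+1}\tilde g_n$. We fix $\eta$ small enough that these are positive too.

We also need the linear phase $\phi=\theta+a_n\rho$, where $a_n>0$ is the two-periodic solution of $a_n=b_n+m_na_{n+1}$. By (2.3),

$$
\phi'=\phi+\alpha_n(s-\theta)+O_2,\qquad \alpha_n=g_n+a_{n+1}\tilde g_n>0 .\tag{2.6}
$$

Finally, let $\chi_n=w^{uu}/\partial_tU^0(0,0)>0$ at event $n$, and define

$$
\alpha=\alpha_0+\alpha_1,\qquad \beta=(1+\chi_0)\alpha_0+(1+\chi_1)\alpha_1 .\tag{2.7}
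$$

The factor $1+\chi_n$ is the determinant of the corresponding saltation matrix in [3]. Thus $\beta>\alpha>0$ for every node satisfying Assumption A.

For an explicit example take $\tau=w^{vu}=w^{uv}=1$, $w^{uu}=1/2$, $w^{vv}=0$, $I_u=1/4$ and $I_v=-1/2$. The orbit is the quadrilateral with vertices $(\frac14,\frac38)$, $(\frac12,\frac14)$, $(\frac34,\frac58)$ and $(\frac12,\frac34)$. It has period $2\log3$ and multiplier $1/9$. Here $\chi_n=2$, so $\beta=3\alpha$.

## 3 A network with a continuous firing rate

Consider a connected undirected graph with $N\ge2$ nodes, Laplacian $L$ and diameter $D$. Write $j\sim i$ for adjacency, and put $P=I-\kappa L$ with $\kappa>0$. Our network is

$$
\begin{aligned}
\dot u_i&=-u_i+F\big(I_u+w^{uu}(Pu)_i-w^{vu}v_i\big),\\
\tau\dot v_i&=-v_i+F\big(I_v+w^{uv}(Pu)_i-w^{vv}v_i\big).
\end{aligned}\tag{3.1}
$$

This is the model of [3] with excitatory matrices $w^{uu}P$ and $w^{uv}P$, and diagonal inhibitory matrices. The rows of $P$ sum to one, so a periodic orbit of the node gives a synchronous network orbit.

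Suppose that $F$ is smooth, or is a PWL ramp whose corners are crossed transversally, and that the node has a linearly stable periodic orbit. As in [3], the variational equation splits into planar blocks, one for each eigenvalue $\sigma$ of $L$. Each block is the variational equation of the node with the coefficients $w^{uu}$ and $w^{uv}$ multiplied by $1-\kappa\sigma$. Its monodromy matrix is analytic in $\kappa\sigma$ and has the simple eigenvalue $1$ at $\sigma=0$. Thus the network has a transverse multiplier of modulus at least

$$
1-C\kappa\sigma_2,\tag{3.2}
$$

where $\sigma_2$ is the smallest positive eigenvalue of $L$, and $C$ depends only on the node and on $F$.

On a ring $\sigma_2=4\sin^2(\pi/N)$, so linear relaxation takes a time of order at least $N^2$. Bottlenecks can be worse relative to the diameter. For two $k\times k\times k$ grids joined by one edge, the test vector equal to $\pm1$ on the two grids gives $\sigma_2\le2/k^3$, although $D\le6k$.

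## 4 A network with a Heaviside firing rate

We now take $F=H$ in (3.1), and suppose that all degrees are at most $d$. Constants never depend on the number of nodes. Those in §4.1 and §4.2 are also independent of the small parameters $\kappa$ and $\delta$.

### 4.1 The event map is an average

The excitatory input $\hat u=Pu$ satisfies $\dot{\hat u}_i=-\hat u_i+\sum_jP_{ij}H(U_j)$. Between events all the $H(U_j)$ agree, so each pair $(\hat u_i,v_i)$ evolves as an isolated node. Before event $n$ we may therefore describe it by $(\theta_i,\rho_i)$, or equivalently by $x_i(n)=(x_i^1(n),x_i^2(n))$.

Inequalities for $x_i$ apply to both components. The *spread* $\operatorname{osc}x$ is the difference between the largest and smallest of all $2N$ components. Constant $x$ corresponds to a time translate of the synchronous orbit. For $\kappa d\le1/4$ we have $\|P^{-1}\|_\infty\le2$, so a small spread is comparable to the maximum-norm distance from that orbit, uniformly in $N$.

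Let the spread be at most $\delta$. During an upward event every $V_i$ is negative and every $U_i$ is strictly increasing, whatever the values of the $H(U_j)$. Each node therefore switches exactly once, at a time $t_i$. With $E(t)=(1-\mathrm e^{-t})^+$ we have $\hat u_i=u_i^0+\sum_jP_{ij}E(t-t_j)$, and so

$$
U^0(t_i-\theta_i,\rho_i)+\kappa w^{uu}\sum_{j\sim i}E(t_i-t_j)=0 .\tag{4.1}
$$

After the event, node $i$ behaves exactly as though its drive had been switched on at the time

$$
s_i=\log\sum_jP_{ij}\mathrm e^{t_j}.\tag{4.2}
$$

Equations (2.3), (4.1) and (4.2) give the exact event map, for every switching order. Since $E\ge0$, we always have

$$
t_i\le\theta_i\le\max(x_i^1,x_i^2).\tag{4.3}
$$

Call $x_i^1(n)$, $x_i^2(n)$ and the $t_j(n)$ with $j\sim i$ the *parents* of the cell $(i,n)$. Call $t_i(n)$, $x_i^1(n+1)$ and $x_i^2(n+1)$ its *children*. On the convex set where the parents have spread at most $\delta$, the children are continuous piecewise smooth functions of the parents.

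Equation (4.1) gives $t_i-\theta_i=O(\kappa\delta)$. Differentiating it, and using $U^0(0,\rho)=0$, gives

$$
\frac{\partial t_i}{\partial\theta_i}=1+O(\kappa),\qquad \frac{\partial t_i}{\partial\rho_i}=O(\kappa),\qquad 0\le\frac{\partial t_i}{\partial t_j}=O(\kappa).
$$

The same estimates hold for $s_i$, with $\partial s_i/\partial t_j\ge\kappa/2$ in addition. The derivatives of the children with respect to $x_i^1,x_i^2$ are therefore within $O(\kappa+\delta)$ of the positive weights found in §2. Their derivatives with respect to $t_j$ are nonnegative, and for $x_i(n+1)$ they are at least a fixed multiple of $\kappa$. Adding a constant to all parents adds it to each child, so the derivatives of each child sum to one. Integrating along a segment, we obtain the following for some $p\in(0,1/2)$ and all small $\delta$ and $\kappa$.

**Averaging property.** *Take two lists of parents, each of spread at most $\delta$. The difference between the two values of any child is a convex combination of the differences between the parents. The weights on $x_i^1$ and $x_i^2$ are at least $p$. For the children $x_i^1(n+1)$ and $x_i^2(n+1)$, the weight on each $t_j$ is at least $p\kappa$.*

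Zero parents have zero children, so the same statement holds for the values themselves. In particular, (4.1) is a fixed point problem for $t\in[\min x,\max x]^N$ with contraction constant $1-2p$, and has a unique solution. Moreover $\min x(n)$ is nondecreasing and $\max x(n)$ is nonincreasing, so the description remains valid for all time. All of this applies equally to bounded data on an infinite graph.

We shall use two further consequences.

*Comparison.* Let $x$ and $y$ be solutions of spread at most $\delta$, and let $\mathcal S$ be a set of nodes. Suppose that $x_i(n)\le y_i(n)$ on $\mathcal S$, and that $t_j^x(n)\le t_j^y(n)$ at all outside neighbours of $\mathcal S$. Then $x_i(n+1)\le y_i(n+1)$ on $\mathcal S$. Indeed, $\sup_{\mathcal S}(t_i^x-t_i^y)^+$ is at most $1-2p$ times itself, and so vanishes. Taking $\mathcal S$ to be the whole graph shows that the event map preserves order. Since it commutes with constants, it is also nonexpansive in the maximum norm.

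*Spreading.* Suppose that $x(n)\ge c$, and let $k\ge\max(1,\operatorname{dist}(i,j))$. Following the weights along a path shows that each component of $x_i(n+k)-c$ is at least $(p^2\kappa)^k$ times each component of $x_j(n)-c$. The same holds for $c-x$ when $x(n)\le c$.

### 4.2 Weak coupling and barriers

The unequal influence of early and late neighbours is expressed by the operator

$$
(\mathcal Gh)_i=\sum_{j\sim i}\big[\alpha(h_j-h_i)^+-\beta(h_i-h_j)^+\big].\tag{4.4}
$$

Each summand is the smaller of $\alpha(h_j-h_i)$ and $\beta(h_j-h_i)$. Given $\Lambda\ge1$ and $\gamma_0>0$, we call a positive function $h$ a *barrier with defect* $\bar c\ge0$ if

$$
h_j\le\Lambda h_i\quad(j\sim i),\qquad \mathcal Gh\le-\gamma_0h+\bar c .\tag{4.5}
$$

Let $y$ be the solution that starts, at an event of either type, from $y_i^1=y_i^2=\bar h_i$, where $\bar h=\min(h,\delta)$. We follow it for an even number $M$ of events, with $\zeta=\kappa M/2$ small.

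As long as $\theta_i\le2\bar h_i$ for all $i$, we have $0\le t_i\le2\bar h_i$. Then (4.1) gives $t_i-\theta_i=O(\kappa\bar h_i)$, and expanding (4.1) and (4.2) gives

$$
s_i-\theta_i=\kappa\sum_{j\sim i}\big[(\theta_j-\theta_i)-\chi_n(\theta_i-\theta_j)^+\big]+O\big(\kappa(\kappa+\delta)\bar h_i\big).\tag{4.6}
$$

By (2.3) we have $|\rho_i'|\le(m_n+O(\delta))|\rho_i|+O(\kappa\bar h_i)$. Since $m_0m_1<1$ and $\rho_i$ starts at zero, it remains $O(\kappa\bar h_i)$. By (2.6), each event then changes $\phi_i$ by $O(\kappa\bar h_i)$.

Hence $\theta_i$, $y_i^1$ and $y_i^2$ all equal $\bar h_i(1+O(\zeta))$. For small $\zeta$, induction shows that they stay below $2\bar h_i$ for all $M$ events. Summing (2.6) with the help of (4.6) and (2.7), we find

$$
y_i(M)\le\bar h_i+\zeta(\mathcal G\bar h)_i+C(\zeta^2+\zeta\delta+\kappa)\bar h_i .
$$

If $\zeta\beta d\le1$, the map $h\mapsto h+\zeta\mathcal Gh$ preserves order, so we may replace $\bar h$ by $h$ on the right.

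We now choose $\zeta_0$ and $\delta$ small, and then $\kappa_0$ small, depending only on the node, $d$, $\Lambda$ and $\gamma_0$. For each $\kappa\le\kappa_0$ we choose $M$ with $\zeta\in[\zeta_0/2,\zeta_0]$. The error term is then at most $\zeta\gamma_0h_i/2$. With $q=1-\zeta\gamma_0/2\in[1/2,1)$ we obtain

$$
y(M)\le qh+\bar c,\qquad y(n)\le2h\quad(0\le n\le M).\tag{4.7}
$$

We also have $y\le\delta$, and $qh$ is a barrier with defect $q\bar c$, so (4.7) can be iterated. By comparison, any solution of spread at most $\delta$ with $x(0)\le c+\min(h,\delta)$ satisfies

$$
x(jM)\le c+q^jh+\frac{\bar c}{1-q},\qquad j\ge0 .\tag{4.8}
$$

### 4.3 Synchronisation in a time proportional to the diameter

We now construct barriers on any finite connected graph that obeys the growth bound

$$
\sum_j(\alpha/\beta)^{\operatorname{dist}(i,j)}\le\mathcal V\qquad\text{for every } i.\tag{4.9}
$$

This bounds the degrees by $d=\mathcal V\beta/\alpha$. A single $\mathcal V$ serves for any family with a common polynomial bound on the size of balls, such as lattices of fixed dimension or the joined grids of §3. For the example node of §2, every graph of maximum degree three satisfies (4.9) with $\mathcal V=4$.

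Fix a node $o$ and put $\pi_i=(\alpha/\beta)^{\operatorname{dist}(i,o)}$. For $j\sim i$, let $r_{ij}=\beta$ if $j$ is closer to $o$ than $i$ is, and let $r_{ij}=\alpha$ otherwise. The operator $(\mathcal Lf)_i=\sum_{j\sim i}r_{ij}(f_j-f_i)$ satisfies $\mathcal Gf\le\mathcal Lf$. Since $\pi_ir_{ij}=\alpha\max(\pi_i,\pi_j)$, it is self-adjoint for the norm $\|f\|^2=\sum_i\pi_if_i^2$. The quadratic form of $-\mathcal L$ is $\mathcal E(f)=\sum_{\text{edges}}\pi_ir_{ij}(f_i-f_j)^2$.

We bound this form by a standard path argument, as in [16]. Choose a tree of shortest paths to $o$, and let $i^-$ be the predecessor of $i$. By (4.9), the subtree rooted at $i$ has $\pi$-mass at most $\mathcal V\pi_i$. If $f_o=0$, telescoping along the tree and applying the Cauchy–Schwarz inequality gives

$$
\|f\|^2\le\mathcal V\sum_{i\ne o}\pi_i\,|f_i^2-f_{i^-}^2|\le\mathcal V\big(\mathcal E(f)/\beta\big)^{1/2}\big(2(1+d)\|f\|^2\big)^{1/2}.
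$$

Thus $\mathcal E(f)\ge2\gamma_0\|f\|^2$, with $\gamma_0=\beta/[4(1+d)\mathcal V^2]$.

On functions vanishing at $o$, the matrix $-\mathcal L-\gamma_0$ therefore has spectrum in $[\gamma_0,\infty)$. Its off-diagonal entries are nonpositive, so its inverse is nonnegative. The solution of $(-\mathcal L-\gamma_0)f=\gamma_0$ off $o$, with $f_o=0$, consequently satisfies $f\ge0$ and $\|f\|\le\sqrt{\mathcal V}$. Put $h=1+f$, so that $h_o=1$ and $\mathcal Lh=-\gamma_0h$ off $o$.

For $j\sim i\ne o$, this equation gives $\alpha h_j\le\beta d\,h_i$. For $j\sim o$, the norm bound gives $h_j\le1+\sqrt{\mathcal V\beta/\alpha}$. Hence $h$ is a barrier whose constants $\Lambda$, $\gamma_0$ and $\bar c$ depend only on the node and $\mathcal V$. The same equation shows that each $i\ne o$ has a neighbour with $h_j\le(1-\gamma_0/(\beta d))h_i$. Repeated descent must end at $o$, and so

$$
\big(1-\gamma_0/(\beta d)\big)^{-\operatorname{dist}(i,o)}\le h_i\le\Lambda^D .\tag{4.10}
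$$

Now take a solution with spread $\omega\le\delta$. After a shift, $0\le x(0)\le\omega$, and some component vanishes at a node $o$. Put $C_*=2+2\bar c/(1-q)$. By (4.10) there is a radius $R\ge1$, independent of the graph, beyond which $h\ge C_*$. By spreading, $x_i(R)\le(1-\vartheta)\omega$ within distance $R$ of $o$, where $\vartheta=(p^2\kappa)^R$. Therefore

$$
x(R)\le(1-\vartheta)\omega+\min(\vartheta\omega h/C_*,\delta)
$$

at every node. As soon as $q^j\Lambda^D\le1$, (4.8) gives $x(R+jM)\le(1-\vartheta/2)\omega$. The spread thus shrinks by a fixed factor within $O(D)$ events.

This order cannot be improved. Let $o$ be an end of a diameter, and take $x_i^1(0)=x_i^2(0)=\omega\operatorname{dist}(i,o)/D$. The averaging property gives

$$
\|t-x(0)\|_\infty\le(1-2p)\big(\|t-x(0)\|_\infty+\omega/D\big),
$$

and it follows that either event map moves this state by at most $\omega/(2pD)$. Nonexpansiveness then gives $\|x(n)-x(0)\|_\infty\le n\omega/(2pD)$. We have proved the following.

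**Theorem 1.** *Let the node satisfy Assumption A, and fix $\mathcal V$. There are $\delta,\kappa_0,p>0$ such that, for each $\kappa\in(0,\kappa_0]$, there is $\gamma>0$ with the following property. On every finite connected graph satisfying (4.9), every solution of the Heaviside network (3.1) with $\operatorname{osc}x(0)\le\delta$ converges to a time translate of the synchronous orbit, and*

$$
\operatorname{osc}x(n)\le2\,\mathrm e^{-\gamma n/D}\operatorname{osc}x(0).
$$

*On each such graph there are solutions with arbitrarily small nonzero spread for which $\operatorname{osc}x(n)\ge(1-n/(pD))\operatorname{osc}x(0)$.*

## 5 A ring without slow modes

We now take a nearest-neighbour ring with $N\ge3$ nodes. Theorem 1 gives a decay rate of order $1/N$. We shall show that only the initial transient depends on $N$.

### 5.1 The averaged ring

The reason is easiest to see in the averaged equation $\dot\theta=\mathcal G\theta$. Put $\psi_i=\theta_{i+1}-\theta_i$. Almost everywhere in time, its positive and negative parts satisfy

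$$
\dot\psi_i^+\le-(\alpha+\beta)\psi_i^++\beta\psi_{i-1}^++\alpha\psi_{i+1}^+,\qquad
\dot\psi_i^-\le-(\alpha+\beta)\psi_i^-+\alpha\psi_{i-1}^-+\beta\psi_{i+1}^- .
$$

Positive and negative slopes therefore drift in opposite directions. In the spirit of Glimm's interaction functional [17], let $Q_k=\sum_i\psi_i^-\psi_{i+k}^+$. Then $Q_0=Q_N=0$, and

$$
\dot Q_k\le2\big[\beta Q_{k-1}-(\alpha+\beta)Q_k+\alpha Q_{k+1}\big],\qquad 0<k<N.
$$

Since $\sum_i\psi_i=0$, we have $\sum_kQ_k=\frac14(\sum_i|\psi_i|)^2$. The leading eigenvalue of this tridiagonal system shows that $\psi$ decays at a rate of at least

$$
\alpha+\beta-2\sqrt{\alpha\beta}\cos(\pi/N)>\big(\sqrt\beta-\sqrt\alpha\big)^2 .\tag{5.1}
$$

This calculation does not prove the corresponding statement for the network. At fixed $\kappa$, averaging errors accumulate over times of order $N$. Also, each node has two coordinates, so a sign change no longer separates the ring into two sides. We therefore give a separate argument.

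### 5.2 A path of early nodes

Lift the solution to an $N$-periodic solution on $\mathbb Z$. By Theorem 1 we may shift it so that $x(n)\to0$. Then $\min x(n)\le0\le\max x(n)$ for all $n$. We assume for now that $\omega=\operatorname{osc}x(0)$ is at most a constant $\omega_0\le\delta/2$, to be fixed in §5.3. Constants may now depend on $\kappa$.

Put $\mathrm e^\lambda=\sqrt{\beta/\alpha}$. For $A,B\ge0$, not both zero, the function

$$
h_i=A\mathrm e^{-\lambda i}+B\mathrm e^{\lambda i}\tag{5.2}
$$

is a barrier with $\Lambda=\mathrm e^\lambda$, $\gamma_0=(\sqrt\beta-\sqrt\alpha)^2$ and defect $C_0\sqrt{AB}$, for a constant $C_0$. To check this where the second term is the larger, use $(\mathcal Gh)_i\le\alpha(h_{i+1}-h_i)+\beta(h_{i-1}-h_i)$. This operator multiplies the second term by $-\gamma_0$, and the first term is at most $\sqrt{AB}$ there. The other case is symmetric.

We reduce $\delta$ and $\kappa_0$ so that §4.2 applies to these barriers, and from now on $M$ and $q$ refer to them. Define $\gamma_1>0$ by $q=\mathrm e^{-2\gamma_1M}$. By (4.7), the solution starting from $\min(A\mathrm e^{-\lambda i},\delta)$ satisfies

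$$
0\le y_i(n)\le2q^{\lfloor n/M\rfloor}A\mathrm e^{-\lambda i}\le4A\mathrm e^{-\lambda i-\gamma_1n}.\tag{5.3}
$$

Fix $n_*\ge0$ and suppose that $\mu=-\min x(n_*+1)>0$. Our aim is to bound $\mu$.

Start at a cell of event $n_*$ that has a child equal to $-\mu$, and trace backwards as follows. At each cell select a smallest parent, preferring one of the node's own components in a tie. Move to the cell of which this parent is a child, and stop on reaching event $0$. Each step leads from $(i,n)$ to $(i,n-1)$ or to $(i\pm1,n)$, and the smallest parent never increases.

This procedure terminates. If the smallest parent is unchanged by a sideways step, the averaging property forces both components at the new cell to equal it, so the next step goes back in time. Otherwise it strictly decreases, and by periodicity it takes only finitely many values at each event.

List the cells in forward order as $(z_j,n_j)$, $j=0,\dots,J$, with $n_0=0$ and $n_J=n_*$. By translation and reflection we may assume that $z_0=0$ and $z_J\ge0$. Let $-\nu_j$ be the smallest parent of cell $j$, and put $\nu_{J+1}=\mu$. Then

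$$
\omega\ge\nu_0\ge\nu_1\ge\dots\ge\nu_{J+1}=\mu .
$$

Cell $j$ has a child equal to $-\nu_{j+1}$. The averaging property therefore bounds both components at that cell:

$$
x_{z_j}(n_j)\le-\nu_j+\frac{\nu_j-\nu_{j+1}}p .\tag{5.4}
$$

The path shields the nodes on its left from those on its right. Suppose that $c\ge-\omega$, that $x_{z_j}(n_j)\le c$ for $k\le j\le l$, and that $x_i(n_k)\le c+A\mathrm e^{-\lambda i-\gamma_1n_k}$ for all $i\le z_k$. Then

$$
x_i(n_l)\le c+4A\mathrm e^{-\lambda i-\gamma_1n_l}\qquad(i\le z_l).\tag{5.5}
$$

To prove this, let $y$ start at event $n_k$ from $c+\min(A\mathrm e^{-\lambda i-\gamma_1n_k},\delta)$. We show by induction on $j$ that $x_i(n_j)\le y_i(n_j)$ for $i\le z_j$. This holds at $j=k$, because $x\le\omega\le c+\delta$. On the path itself we have $x\le c\le y$, which deals with sideways steps. At a step forward in time, (4.3) gives $t^x_{z_j}\le c\le t^y_{z_j}$, so comparison applies on $\{i<z_j\}$. The bound (5.5) now follows from (5.3).

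### 5.3 A plateau that cannot be filled

We next show that a long stretch of early nodes survives, provided the solution stays moderately small along a line that moves slowly into it. Precisely, there are constants $\xi,\omega_0>0$ for which the following situation is impossible.

For some $0<\nu\le\omega_0$, some event $n'$ and some line $\ell(n)=\ell'-\gamma_1(n-n')/\lambda$,

$$
\begin{aligned}
x_i(n')&\le-\tfrac12\nu+\xi\nu\,\mathrm e^{-\lambda(i-\ell')}&&\text{for all } i\le\ell',\\
x_{\lfloor\ell(n)\rfloor}(n)&\le2\nu/p&&\text{for all } n\ge n'.
\end{aligned}\tag{5.6}
$$

Suppose that (5.6) holds, and count events from $n'$. Choose $B$ and $\omega_0$ by

$$
Bq^{1/2}\mathrm e^{-\lambda}=3p^{-M-2},\qquad 3p^{-M-2}\omega_0=\delta .
$$

Define

$$
h_i^{(j)}=\xi\nu q^j\mathrm e^{-\lambda(i-\ell')}+B\nu q^{-j/2}\mathrm e^{\lambda(i-\ell')},\qquad c_0=-\tfrac12\nu,\quad c_{j+1}=c_j+C_0\nu\sqrt{\xi B}\,q^{j/4}.
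$$

The increment $c_{j+1}-c_j$ is the defect of the barrier $h^{(j)}$. We fix $\xi$ so small that $c_j\le-\nu/4$ for all $j$. We claim that

$$
x_i(jM)\le c_j+h_i^{(j)}\qquad\text{for } i\le\ell(jM).\tag{5.7}
$$

This is true for $j=0$. Assume it for $j$, and let $y$ start at event $jM$ from $c_j+\min(h^{(j)},\delta)$. Since $x\le\omega_0\le c_j+\delta$, we have $x\le y$ initially for $i\le\ell(jM)$.

At every site $\lfloor\ell(n)\rfloor$ with $jM\le n\le(j+1)M$, the initial value of $y-c_j$ is at least $3p^{-M-2}\nu$. By the averaging property, a node passes at least a fraction $p$ of this excess to each of its children. Throughout the block, both $y$ and $t^y$ at these sites are therefore at least $c_j+3\nu/p\ge2\nu/p$.

By (5.6) and (4.3), it follows that $x\le y$ and $t^x\le t^y$ at the site $\lfloor\ell(n)\rfloor$ at event $n$. Comparison then gives $x\le y$ for $i\le\ell(n)$ throughout the block. Since $qh^{(j)}\le h^{(j+1)}$, the estimate (4.7) yields (5.7) for $j+1$.

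Finally, take the site with $\mathrm e^{-\lambda}q^{3j/4}<\mathrm e^{\lambda(i-\ell')}\le q^{3j/4}$. It satisfies $i\le\ell(jM)$, and there $h^{(j)}_i=O(\nu q^{j/4})$. Hence (5.7) gives $\min x(jM)\le-\nu/4+o(1)$, contradicting $x(n)\to0$.

### 5.4 The decay rate

We now combine the shield (5.5) with the impossibility of (5.6). Say that an index $k$ of the path is *marked with constant $A$* if

$$
x_i(n_k)\le-\nu_k+A\mathrm e^{-\lambda i-\gamma_1n_k}\qquad(i\le z_k).\tag{5.8}
$$

Index $0$ is marked with constant $\omega$, because $-\nu_0\ge\min x(0)$.

Put $\Theta_j=\mathrm e^{-\lambda z_j-\gamma_1n_j}$. Consecutive values differ by a factor of at most $\mathrm e^{\lambda+\gamma_1}$. Fix $\eta_2>0$ with $4\eta_2\le\xi$ and $4\eta_2\mathrm e^\lambda\le1/p$, and set

$$
\eta_1=\mathrm e^{-2(\lambda+\gamma_1)}\eta_2,\qquad C_1=4+(1+1/p)/\eta_1 .
$$

Let $k$ be marked with constant $A$, and write $\nu=\nu_k$. We show that at least one of the following holds:

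- **(a)** some index $l$ with $k<l\le J$ is marked with constant $C_1A$, and $\nu_l\le(1-p/2)\nu$;
- **(b)** $A\Theta_J\ge\eta_1\nu\,\mathrm e^{-\lambda N}$.

Let $k'$ be the first $j\in[k,J]$ with $\nu_{j+1}<(1-p/2)\nu$, or $J+1$ if there is none. By (5.4), the values of $x$ on the path are at most $-\nu/2$ for $k\le j<k'$, and at most $\nu/p$ for all $j\ge k$. Put $j_0=\max(k,k'-1)$. Then (5.8) and (5.5) give

$$
x_i(n_{j_0})\le-\tfrac12\nu+4A\mathrm e^{-\lambda i-\gamma_1n_{j_0}}\qquad(i\le z_{j_0}),\tag{5.9}
$$

$$
x_i(n_j)\le\nu/p+4A\mathrm e^{-\lambda i-\gamma_1n_j}\qquad(i\le z_j,\ k\le j\le J).\tag{5.10}
$$

Suppose first that $A\Theta_l\ge\eta_1\nu$ for some $l\in(k',J]$. For $i\le z_l$ we then have $\nu\le\eta_1^{-1}A\mathrm e^{-\lambda i-\gamma_1n_l}$. Hence (5.10) marks $l$ with constant $C_1A$, and (a) holds.

Suppose instead that there is no such $l$, and that (b) fails. Every $j\in[j_0,J]$ is within two steps of an index at which $A\Theta<\eta_1\nu$, and so $A\Theta_j<\eta_2\nu$. Define the line $\ell$ by

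$$
A\mathrm e^{-\lambda\ell(n)-\gamma_1n}=\eta_2\nu .
$$

Then $z_j>\ell(n_j)$ for $j\ge j_0$. Thus (5.9) gives the first condition in (5.6) with $n'=n_{j_0}$, and (5.10) gives the second for $n'\le n\le n_*$.

At event $n_*$, apply (5.10) to the $N$ sites ending at $z_J$. Since (b) fails, periodicity gives $x(n_*)\le\nu/p+4\eta_1\nu\le2\nu/p$ everywhere, and this bound persists at all later events. So (5.6) holds in full, which is impossible. This proves that (a) or (b) holds.

Starting from index $0$, apply (a) for as long as possible, say $S$ times. The last marked index has $A=C_1^S\omega$ and $\mu\le\nu\le(1-p/2)^S\omega$, and it satisfies (b). Define $r>0$ by $C_1=(1-p/2)^{-r}$, so that $C_1^S\le(\omega/\mu)^r$. Since $z_J\ge0$, we have $\Theta_J\le\mathrm e^{-\gamma_1n_*}$. Therefore

$$
(\mu/\omega)^{1+r}\le\eta_1^{-1}\,\mathrm e^{\lambda N-\gamma_1n_*}.\tag{5.11}
$$

It remains to pass from the minimum to the spread. By spreading,

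$$
0\ge\min x(n+N)\ge\min x(n)+(p^2\kappa)^N\operatorname{osc}x(n).
$$

Hence $\operatorname{osc}x(n)\le(p^2\kappa)^{-N}|\min x(n)|$, and (5.11) bounds the right-hand side by $\omega\,\mathrm e^{CN-\gamma n}$ with $\gamma=\gamma_1/(1+r)$. Finally, Theorem 1 reduces any spread of at most $\delta$ to below $\omega_0$ within $O(N)$ events, which only changes $C$. This completes the proof of our main result.

**Theorem 2.** *Let the node satisfy Assumption A. There are $\delta,\kappa_0>0$ such that, for each $\kappa\in(0,\kappa_0]$, there are $C,\gamma>0$ with the following property. For every $N\ge3$, every solution of the Heaviside network (3.1) on the nearest-neighbour ring of $N$ nodes with $\operatorname{osc}x(0)\le\delta$ satisfies*

$$
\operatorname{osc}x(n)\le\min\big(1,\mathrm e^{CN-\gamma n}\big)\operatorname{osc}x(0),\qquad n\ge0 .
$$

There are two events in each period. Reducing a perturbation by a factor $\varepsilon$ therefore takes a time $O(N+\log(1/\varepsilon))$, and by Theorem 1 the term $N$ is necessary. By (3.2), the slowest linear mode for any fixed firing rate of the kind in §3 needs a time of order at least $N^2\log(1/\varepsilon)$.

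## 6 Conclusion

The dependence of a Heaviside network on switching order, identified in [3], changes how synchronisation scales with size. Under weak excitatory coupling with local inhibition, every node satisfying Assumption A responds more strongly to early neighbours than to late ones. The ratio $\beta/\alpha$ of these responses is a weighted mean of two saltation determinants. Near synchrony, on graphs satisfying (4.9), the diameter then sets the synchronisation time in place of the Laplacian gap. On nearest-neighbour rings the asymptotic rate stays bounded away from zero as $N$ grows. The Floquet multipliers for a fixed ramp, however steep, therefore cannot describe the relaxation of sufficiently large Heaviside rings.

Some restriction on the coupling is to be expected, since the rings in [3] lose synchrony as coupling increases. Those rings also have nonlocal inhibition, which our comparison principle does not cover. We have not determined the best value of $\gamma$, although (5.1) suggests a rate close to $\kappa(\sqrt\beta-\sqrt\alpha)^2$ per period for large rings and small $\kappa$. The shielding argument of §5 is one-dimensional, and it remains open whether the rate is also independent of size on lattices of higher dimension.
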